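\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}

\title{\bf The exact order of the L\'evy concentration function\\ of a Gaussian quadratic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the concentration function
\[
Q_S(\e):=\sup_{x\in\R}\Pb(x<S\le x+\e)
\]
of the Gaussian quadratic form
\[
S:=\mu_0Z_0+\sum_{k=1}^\infty\big[\la_k(Z_k^2-1)+\mu_kZ_k\big],
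\]
for every $\e>0$ and all real, square summable coefficients. An explicit sum of three terms, $\Psi_S(\e)$, satisfies $\Psi_S/32\le Q_S\le15\Psi_S$. The same upper bound holds for all Borel sets of measure $\e$, and for the total variation distance between $S$ and $S+\e$. This sharpens an upper bound of Choudhary and Kuchibhotla, supplies the lower bounds they ask for, and settles the unbalanced noncentral case left open by Bobkov, Naumov and Ulyanov. We also find the order of the probability of each individual interval, and apply the main estimate to two second order $U$-statistics.
\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_n$ be independent with a common law, and let $h$ be a symmetric, square integrable kernel with mean zero. The statistic
\[
U_n=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j)
\]
can be close in law to a Gaussian, to a weighted sum of chi-square variables, or to something in between. The natural approximation covering all three cases is a polynomial $S$ of degree two in independent Gaussians. To measure its error in the Kolmogorov distance, one needs to know how much mass $S$ can put on an interval of length $\e$. The answer is of order $\e$ for $Z_1$ and for $Z_1^2+Z_2^2$, of order $\e^{1/2}$ for $Z_1^2$, and of order $\e\log(1/\e)$ for $Z_1^2-Z_2^2$. Since the coefficients of $S$ change with $n$, an estimate must be uniform across these behaviors.

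\citet{CK} gave an upper bound for $Q_S$ that assumes only square summability. It has four cases, does not see the signs of the $\la_k$, and can lose a power of $\e$. They ask for a unified analysis that accounts for the signs, and for matching lower bounds for all $\la$ and $\mu$ (items 1 and 4 of their Section 8). Theorem~\ref{thm:main} answers both questions. It shows that the order of $Q_S$ depends on only five numbers: $\la_1,\mu_1,\la_2,\mu_2$ and the variance of the remaining terms.

\subsection{Organization}
\textbf{Section~\ref{sec:U}} recalls the link with $U$-statistics and reviews earlier bounds. \textbf{Section~\ref{sec:notation}} fixes notation. \textbf{Section~\ref{sec:main}} states the results and compares them with the literature. \textbf{Section~\ref{sec:sketch}} explains the method, and \textbf{Section~\ref{sec:app}} treats two examples. \textbf{Section~\ref{sec:proof}} proves Theorem~\ref{thm:main} from a lemma on central forms, and \textbf{Section~\ref{sec:concl}} lists remaining questions. The appendix proves that lemma, the two corollaries and Theorem~\ref{thm:local}.

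\section{Distributional approximations for $U$-statistics}\label{sec:U}
\subsection{The role of the concentration function}
Put $h_1(x)=\E h(x,X_1)$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)$. The spectral theorem gives expansions in orthonormal functions,
\[
h_2(x,y)=\sum_{k\ge1}\beta_k\varphi_k(x)\varphi_k(y),\qquad h_1=\sum_{k\ge0}c_k\varphi_k,
\]
where $c_0\varphi_0$ is the part of $h_1$ orthogonal to the other $\varphi_k$. Replacing the normalized sums $n^{-1/2}\sum_i\varphi_k(X_i)$ by independent standard Gaussians leads to the approximation
\begin{equation}\label{eq:Wn}
W_n=\frac{2c_0}{\sqrt n}Z_0+\sum_{k\ge1}\Big[\frac{\beta_k}{n}(Z_k^2-1)+\frac{2c_k}{\sqrt n}Z_k\Big];
\end{equation}
see \citet[Section 2]{CK}. When $U_n$ and $W_n$ are compared through indicators of half-lines smoothed at scale $\e$, the smoothing costs $Q_{W_n}(\e)$. A two-sided estimate gives the exact order of this cost.

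\subsection{Literature Review}
Write $\Lambda_j^2=\sum_{k\ge j}\la_k^2$, where $|\la_1|\ge|\la_2|\ge\cdots$. The inequality of \citet{CW} gives $Q_S(\e)\le C\e^{1/2}\Var(S)^{-1/4}$ for all coefficients, but it never gives an exponent above $1/2$.

Most finer results concern nonnegative weights. \citet{GNSU} bound the density by $C(\Lambda_1\Lambda_2)^{-1/2}$. \citet{BNU} prove that this is the order of its maximum when $\mu=0$. For $\mu\ne0$ they find the order $\Var(S)^{-1/2}$ under the condition $\la_1^2\le\Lambda_1^2/3$, and leave the complementary case open. \citet{CST} treat positively weighted sums of gamma variables. Recent explicit upper bounds for nonnegative noncentral forms are given by \citet[Theorem 7.1]{Zh} and \citet[Appendix B]{Wa}.

For weights of both signs, the closest work is \citet{CK}, with which we compare in Section~\ref{sec:main}. Total variation bounds for quadratic polynomials that depend on at least three variables are proved by \citet{Ko}. We know of no earlier two-sided estimate that covers all coefficients.

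\section{Notation}\label{sec:notation}
The variables $Z,Z_0,Z_1,\dots$ are independent standard Gaussians. A \emph{form} is a random variable $S=S_1$, where
\[
S_j:=\mu_0Z_0+\sum_{k\ge j}\big[\la_k(Z_k^2-1)+\mu_kZ_k\big],\qquad |\la_1|\ge|\la_2|\ge\cdots,
\]
and the coefficients are real, square summable and not all zero. Ties may be ordered in any way. Purely Gaussian terms are merged into $\mu_0Z_0$, so that for $k\ge1$ we have $\mu_k=0$ whenever $\la_k=0$. The series converges almost surely and in $L^2$. The form $S$ has a density $f_S$, because one of its independent summands does. We call $S$ \emph{central} if $\mu_k=0$ for all $k\ge1$.

For $\e>0$ and $j,k\ge1$, set
\[
\sigma_j^2:=\Var(S_j)=\mu_0^2+\sum_{k\ge j}(2\la_k^2+\mu_k^2),\qquad s_j:=(\sigma_j^2+\e^2)^{1/2},\qquad a_k:=\frac{\mu_k}{2\la_k},\qquad w_k:=e^{-a_k^2/2},
\]
with $a_k=0$ if $\la_k=0$. The signs enter through
\[
\kappa:=\frac{w_1w_2}{\sqrt{|\la_1\la_2|}}\quad\text{if }\la_1\la_2<0,\qquad\qquad \kappa:=0\quad\text{otherwise}.
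\]
Besides $Q_S$, we consider two suprema over Borel sets $A$, where $|A|$ is Lebesgue measure:
\[
Q_S^*(\e):=\sup_{|A|\le\e}\Pb(S\in A),\qquad \Delta_S(\e):=\sup_A|\Pb(S\in A)-\Pb(S+\e\in A)|.
\]
Both are at least $Q_S(\e)$; for the second, take $A$ to be a half-line. We write $M(X)$ for the essential supremum of the density of $X$, and $\log_+u=\log\max\{1,u\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\section{The Main Estimate and its Properties}\label{sec:main}

\begin{thm}[Two-sided Concentration Function Estimate]\label{thm:main}
For a form $S$ and $\e>0$, let
\begin{equation}\label{eq:Psi}
\Psi_S(\e):=\e\left[\frac1{s_1}+\frac{w_1}{\sqrt{(|\la_1|+s_2)\,s_2}}+\kappa\log_+\frac{|\la_2|}{s_3}\right].
\end{equation}
Then
\[
\frac1{32}\Psi_S(\e)\ \le\ Q_S(\e)\ \le\ \max\{Q_S^*(\e),\Delta_S(\e)\}\ \le\ 15\,\Psi_S(\e).
\]
\end{thm}

\begin{cor}[Maximum of the Density]\label{cor:density}
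For every form, with the convention $1/0=\infty$ and with the last term omitted when $\kappa=0$,
\[
M(S)\asymp\frac1{\sigma_1}+\frac{w_1}{\sqrt{(|\la_1|+\sigma_2)\,\sigma_2}}+\kappa\log_+\frac{|\la_2|}{\sigma_3}.
\]
\end{cor}

\begin{cor}[Simplified Estimate]\label{cor:simple}
For every form and every $\e>0$,
\[
Q_S(\e)\lesssim\frac{\e}{\sqrt{s_1s_2}}\Big(1+\ind\{\la_1\la_2<0\}\log\frac{s_2}{s_3}\Big).
\]
The reverse inequality also holds if $|\mu_1|\le|\la_1|$ and $|\mu_2|\le|\la_2|$.
\end{cor}

Our second theorem removes the supremum over the position of the interval. For a form $S$ and $t>0$, put
\begin{equation}\label{eq:Gamma}
v:=\la_1(1+a_1^2)+\la_2(1+a_2^2),\qquad \Gamma_S(t):=\frac1{\sigma_1}+\kappa\log_+\frac{|\la_2|}{\sigma_3+|v|+t}.
\end{equation}
Let $K(\theta)=\log\E e^{\theta S}$ on the open interval $\Theta$ where all the numbers $d_k=1-2\la_k\theta$ are positive.

\begin{thm}[Estimate for Each Interval]\label{thm:local}
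Let $S$ be a form, and let $x\ge0$ satisfy $\Pb(S>x)>0$. There is a unique $\theta\in\Theta$ with $K'(\theta)=x$, and $\theta\ge0$. Let $\widetilde S$ be the form with Gaussian coefficient $\mu_0$ and coefficient pairs $(\la_k/d_k,\ \mu_k/d_k^{3/2})$, reordered as in Section~\ref{sec:notation}. Then, for every $\e>0$,
\[
\Pb(x<S\le x+\e)\asymp e^{K(\theta)-\theta x}\,\delta\,\Gamma_{\widetilde S}(\delta),\qquad\text{where }\ \delta:=\min\Big\{\e,\ \frac1\theta,\ \sqrt{K''(\theta)}\Big\}.
\]
\end{thm}

For intervals to the left of $0$, apply the theorem to $-S$; an interval containing $0$ can be split there. Since $\Var(\widetilde S)=K''(\theta)$, the first term of $\Gamma_{\widetilde S}$ corresponds to the saddlepoint density of \citet{Da}. For short intervals, that approximation is therefore correct up to absolute constants and one explicit logarithmic term. This term is absent when all the $\la_k$ have the same sign.

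\paragraph{Comparison with \citet{CK}.}
Their Theorem 1 states that
\begin{equation}\label{eq:CK}
Q_S(\e)\le35\e\Big[(\Lambda_1^2+\|\mu\|_2^2)^{-1/2}+\ind\{\e\le2\Lambda_1\}\exp\Big(-\frac{\|\mu\|_2^2}{4\Lambda_1^2}\Big)\mathcal I(\e,\la)\Big],
\end{equation}
where $\mathcal I$ is defined by cases according to $\la_1^2/\Lambda_1^2$ and $\la_2^2/\Lambda_2^2$.

The constant $1/4$ in this exponent needs a correction. For $S=Z_1^2-1+\mu_1Z_1$, as $\e\to0$,
\[
Q_S(\e)\ge\Pb\big((Z_1+\mu_1/2)^2\le\e\big)\sim\sqrt{2/\pi}\,e^{-\mu_1^2/8}\e^{1/2},
\]
while the right side of \eqref{eq:CK} is asymptotic to an absolute constant times $e^{-\mu_1^2/4}\e^{1/2}$. These are incompatible for large $\mu_1$. The cause is that their formula for the modulus of the characteristic function has $2\mu_k^2t^2$ in place of $\mu_k^2t^2/2$. Correcting it replaces $\mu$ by $\mu/2$, and hence $1/4$ by $1/16$. The sharp factor is $w_1=\exp(-\mu_1^2/(8\la_1^2))$.

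By our lower bound, $\Psi_S$ is at most $32$ times any valid upper bound for $Q_S$. The gain over either version of \eqref{eq:CK} is unbounded, as the following orders for $\e\to0$ show. Here $0<\eta\le1/2$, and centering is omitted.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
$S$ & Bound \eqref{eq:CK} & True order (Theorem~\ref{thm:main})\\ \hline
$Z_1^2+Z_0$ & $\e^{1/2}$ & $\e$\\
$Z_1^2+Z_2^2$ & $\e\log(1/\e)$ & $\e$\\
$Z_1^2-\frac12Z_2^2$ & $\e^{7/10}$ & $\e\log(1/\e)$\\
$Z_1^2-Z_2^2+\eta Z_3^2$ & $\e\,\eta^{-2}$ & $\e\log(1/\eta)$
\end{tabular}
\end{center}

\subsection{Behavior of the Estimate between Regimes}
We have $s_k\le s_{k+1}+|\la_k|(2+4a_k^2)^{1/2}$ and $2+4a_k^2\le4e^{a_k^2}$. Therefore
\begin{equation}\label{eq:ws}
w_ks_k\le2(|\la_k|+s_{k+1}).
\end{equation}
If $s_2\ge|\la_1|$, then $(|\la_1|+s_2)s_2\ge(|\la_1|+s_2)^2/2$, so that
\begin{equation}\label{eq:flat}
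s_2\ge|\la_1|\quad\Longrightarrow\quad\frac{w_1}{\sqrt{(|\la_1|+s_2)s_2}}\le\frac3{s_1}.
\end{equation}
Both statements also hold with $\sigma_j$ in place of $s_j$. If $s_3\ge|\la_1|$, the logarithm in \eqref{eq:Psi} vanishes as well, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:gauss}
s_3\ge|\la_1|\quad\Longrightarrow\quad Q_S(\e)\le60\,\e/s_1.
\end{equation}

For nonnegative weights $\kappa=0$. Corollary~\ref{cor:density} then gives $M(S)\asymp(\Lambda_1\Lambda_2)^{-1/2}$ when $\mu=0$. By \eqref{eq:flat}, it gives $M(S)\asymp1/\sigma_1$ when $\la_1^2\le\Lambda_1^2/3$. These are the two theorems of \citet{BNU}, up to constants. In the case they leave open, the term containing $w_1$ can dominate.

A single form can pass through all three behaviors. For $S=Z_1^2-\eta Z_2^2+\eta'Z_3^2$ with $0<\eta'\le\eta\le1$,
\[
Q_S(\e)\asymp
\begin{cases}
\e^{1/2}, & \eta\le\e\le1,\\
\e\,\eta^{-1/2}\log(e\eta/\e), & \eta'\le\e\le\eta,\\
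\e\,\eta^{-1/2}\log(e\eta/\eta'), & \e\le\eta'.
\end{cases}
\]

\section{Sketch of the Proof}\label{sec:sketch}
A classical identity \citep[Chapter 29]{JKB} says that $(Z+a)^2$ is a chi-square variable with $1+2N$ degrees of freedom, where $N$ is Poisson with mean $a^2/2$. We apply it to every summand of $S$. Given the Poisson variables $N_k$, the form is a shifted central form in which $\la_k$ occurs $1+2N_k$ times. Also $\Pb(N_k=0)=w_k$. This explains the three terms of \eqref{eq:Psi}.
\begin{enumerate}
\item If $N_1\ge1$, the largest weight occurs at least three times, and the density obeys a bound of Gaussian type.
\item With probability $w_1$ it occurs once. Its inverse square root singularity is then smoothed only at scale $s_2$.
\item With probability $w_1w_2$ the first two weights occur once each. If their signs differ, they create a logarithmic singularity, which is smoothed at scale $s_3$.
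\end{enumerate}
Central forms are unimodal, so $Q$, $Q^*$ and $\Delta$ coincide for them. This is why the upper bound extends to Borel sets and to total variation. The estimate that we average is the following.

\begin{lemma}\label{lem:central}
Let $T=\gamma Z_0+\sum_{k\ge1}\alpha_k(Z_k^2-1)$ be a central form with $\gamma\ne0$ and $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Put $\rho_j^2=\gamma^2+2\sum_{k\ge j}\alpha_k^2$. Then
\[
M(T)\le\frac1{\sqrt{\rho_1\rho_2}}\left[\frac32+\frac{\ind\{\alpha_1\alpha_2<0\}}{\pi}\log_+\frac{|\alpha_2|}{\rho_3}\right].
\]
\end{lemma}

The proof is in Section~\ref{app:central}. For Theorem~\ref{thm:local}, exponential tilting turns $S$ into another form and moves the interval to the mean. Our estimates are uniform in the coefficients, so nothing is lost in this step.

\section{Applications}\label{sec:app}
We revisit the two examples of \citet[Section 6]{CK}, with $W_n$ as in \eqref{eq:Wn}.

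\subsection{Square of the Mean}
Let $X_1$ have mean $m$ and variance $1$, let $h(x,y)=xy-m^2$, and put $a=\sqrt n\,m$. Then $nW_n=Z_1^2-1+2aZ_1$, and Theorem~\ref{thm:main} gives
\[
Q_{nW_n}(\e)\asymp\frac{\e}{1+|a|}+e^{-a^2/2}\e^{1/2},\qquad 0<\e\le1.
\]
The passage from chi-square to Gaussian behavior thus occurs at $\e\asymp(1+a^2)e^{-a^2}$.

For Gaussian data the theorem applies to the statistic itself. By the independence of the sample mean and the sample variance, $nU_n$ has the law of
\[
Z_1^2-1+2aZ_1-\frac1{n-1}\sum_{k=2}^n(Z_k^2-1).
\]
For $n\ge3$ we have $\sigma_2\asymp n^{-1/2}$ and $\sigma_3\ge|\la_2|$. Hence, uniformly in $m$ and $n\ge3$,
\[
Q_{nU_n}(\e)\asymp\frac{\e}{1+|a|}+\frac{\e\,e^{-a^2/2}}{(\e+n^{-1/2})^{1/2}},\qquad0<\e\le1.
\]

\subsection{The Kernel of Student's Statistic}
Let $\E X_1=0$, $\E X_1^2=1$ and $h(x,y)=xy^2+x^2y$. Assume that $\xi:=\E X_1^4-1\in(0,\infty)$ and $r:=\xi^{-1/2}\E X_1^3\in[0,1)$. The functions $\psi_\pm(x)=x\pm\xi^{-1/2}(x^2-1)$ are orthogonal, with squared norms $2(1\pm r)$, and
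\[
h_1=\tfrac12(\psi_++\psi_-),\qquad h_2(x,y)=\tfrac12\xi^{1/2}\big[\psi_+(x)\psi_+(y)-\psi_-(x)\psi_-(y)\big].
\]
With $\tau=(\xi/n)^{1/2}$, the form $\sqrt n\,W_n$ therefore has
\[
\la_1=\tau(1+r),\quad\la_2=-\tau(1-r),\quad\mu_1^2=2(1+r),\quad\mu_2^2=2(1-r),\quad\sigma_3=0.
\]
Let $n\ge\xi$ and $0<\e\le1$, and put $s=\e+\sqrt{1-r}$. Theorem~\ref{thm:main} gives
\[
\frac{Q_{\sqrt nW_n}(\e)}{\e}\asymp1+\frac{e^{-1/(4\tau^2(1+r))}}{\sqrt{(\tau+s)s}}+\frac{e^{-1/(2\tau^2(1-r^2))}}{\tau\sqrt{1-r^2}}\log_+\frac{\tau(1-r)}{\e}.
\]
For fixed $\tau$ and $r$, the rate as $\e\to0$ is always $\e\log(1/\e)$. For $r>0$, the bound \eqref{eq:CK} gives only $\e^{1-r/(1+r^2)}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
\begin{proof}
There are five steps.

\medskip\noindent\textbf{1. The Poisson Representation.}
Let $N=(N_k)_{k\ge1}$ be independent Poisson variables with means $a_k^2/2$. Let $Z_{k,i}$, for $k\ge1$ and $i\ge0$, be further independent standard Gaussians. The $k$th summand of $S$ equals $\la_k[(Z_k+a_k)^2-1-a_k^2]$, and
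\[
\E e^{it(Z_k+a_k)^2}=(1-2it)^{-1/2}\exp\Big[\frac{a_k^2}2\Big(\frac1{1-2it}-1\Big)\Big]=\E(1-2it)^{-1/2-N_k}.
\]
All our statements concern laws, so from now on we take
\begin{equation}\label{eq:poisson}
S_j=\mu_0Z_0+\sum_{k\ge j}\la_k\sum_{i=0}^{2N_k}(Z_{k,i}^2-1)+\sum_{k\ge j}\la_k(2N_k-a_k^2).
\end{equation}
Both series have independent centered terms with summable variances, so they converge almost surely. Given $N$, the variable $S$ is a constant plus a central form in which $\la_k$ occurs $1+2N_k$ times. The conditional variance of $S_j$ is
\[
R_j^2:=\mu_0^2+2\sum_{k\ge j}\la_k^2(1+2N_k),
\]
which has finite mean. Put $y=\la_1(1+a_1^2)$ and $Y=\la_1Z_{1,0}^2+\la_2Z_{2,0}^2$, and recall $v$ from \eqref{eq:Gamma}. Then
\begin{equation}\label{eq:events}
S=\la_1Z_{1,0}^2-y+S_2\ \text{ on }\{N_1=0\},\qquad S=Y-v+S_3\ \text{ on }\{N_1=N_2=0\}.
\end{equation}
In each identity, the event and the two random terms on the right are mutually independent.

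\medskip\noindent\textbf{2. Negative Moments of the Conditional Variances.}
In this step and the next, assume $\mu_0\ne0$. We claim that
\begin{equation}\label{eq:neg}
\E R_j^{-2}\le6/\sigma_j^2.
\end{equation}
For $k\ge j$ we have $R_j^2\ge2\la_k^2$. The Poisson identity $\E[N_kg(N_k)]=\E N_k\cdot\E g(N_k+1)$, applied with the other coordinates fixed, gives
\[
\E\frac{N_k}{R_j^2}=\frac{a_k^2}2\,\E\frac1{R_j^2+4\la_k^2}\ge\frac{a_k^2}6\,\E R_j^{-2}.
\]
Expand the numerator in $1=\E[R_j^2/R_j^2]$ and use $4\la_k^2a_k^2=\mu_k^2$. This yields
\[
1\ge\Big(\mu_0^2+2\sum_{k\ge j}\la_k^2+\frac16\sum_{k\ge j}\mu_k^2\Big)\E R_j^{-2}\ge\frac{\sigma_j^2}6\,\E R_j^{-2}.
\]

\medskip\noindent\textbf{3. Averaging the Conditional Density.}
Let $M_N(S)$ be the maximum of the conditional density of $S$ given $N$, and put $B=[(|\la_1|+\sigma_2)\sigma_2]^{-1/2}$. We show that
\begin{align}
\E[M_N(S);\,N_1\ge1]&\le4.1/\sigma_1,\label{eq:A}\\
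\E[M_N(S);\,N_1=0]&\le5.25\,w_1B+\tfrac14\kappa\log_+(|\la_2|/\sigma_3),\label{eq:B}\\
\E[M_N(S);\,N_1=0,\,N_2\ge1]&\le5.25\,w_1B.\label{eq:C}
\end{align}
We apply Lemma~\ref{lem:central} conditionally on $N$.

On $\{N_1\ge1\}$ we have $\alpha_1=\alpha_2=\la_1$, so there is no logarithm. Also $\rho_1^2=R_1^2\ge6\la_1^2$ and $\rho_2^2=R_1^2-2\la_1^2\ge\frac23R_1^2$. Hence $M_N(S)\le(3/2)^{5/4}/R_1$. Now \eqref{eq:A} follows from \eqref{eq:neg}, because $(3/2)^{5/4}\sqrt6<4.1$.

On $\{N_1=0\}$ we have $\alpha_1=\la_1$, $\alpha_2=\la_2$ and
\[
\rho_1^2=2\la_1^2+R_2^2\ge\tfrac23(|\la_1|+R_2)^2,\qquad\rho_2=R_2,\qquad\rho_3^2=R_3^2+4\la_2^2N_2.
\]
With $\zeta=\max\{1,\sigma_2/R_2\}$, this gives
\[
(\rho_1\rho_2)^{-1/2}\le(3/2)^{1/4}B\zeta\qquad\text{and}\qquad\rho_1\rho_2\ge2|\la_1\la_2|.
\]
The term $\log_+(|\la_2|/\rho_3)$ vanishes if $N_2\ge1$. If $N_2=0$, it is at most $\log_+(|\la_2|/\sigma_3)+\sigma_3/(eR_3)$, because $\log_+u\le u/e$. So on $\{N_1=0\}$,
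\[
M_N(S)\le\Big(\frac32\Big)^{1/4}B\,\zeta\Big(\frac32+\frac{\sigma_3}{\pi eR_3}\Big)+\frac{\ind\{\la_1\la_2<0,\ N_2=0\}}{\pi\sqrt{2|\la_1\la_2|}}\log_+\frac{|\la_2|}{\sigma_3},
\]
where the last term is read as zero when the indicator vanishes. The right side is independent of $N_1$. By \eqref{eq:neg}, $\E\zeta^2\le7$ and $\E(\sigma_3/R_3)^2\le6$. By Cauchy--Schwarz, the mean of the first term is at most
\[
(3/2)^{1/4}\Big(\frac32\sqrt7+\frac{\sqrt{42}}{\pi e}\Big)B<5.25\,B.
\]
Since $\Pb(N_k=0)=w_k$ and $\pi\sqrt2>4$, we obtain \eqref{eq:B} and \eqref{eq:C}.

\medskip\noindent\textbf{4. The Upper Bound.}
Now let $\mu_0$ be arbitrary. Gaussian and gamma laws are self-decomposable, and this class is closed under affine maps, convolution and weak limits. Every self-decomposable law on $\R$ is unimodal \citep{Ya}. Hence, given $N$, the variable $S$ has a unimodal density.

Let $X$ have a unimodal density $f$. The sets $J_u=\{f>u\}$, $u>0$, are nested bounded intervals. If $|A|\le\e$, then
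\[
\Pb(X\in A)=\int_0^\infty|A\cap J_u|\dd u\le\int_0^\infty\min\{\e,|J_u|\}\dd u=\int_0^\infty|J_u\setminus(J_u+\e)|\dd u=\Delta_X(\e).
\]
Equality holds when $A$ is an interval of length $\e$ that, up to endpoints, contains all the $J_u$ shorter than $\e$ and is contained in all the others. Thus $Q_X(\e)=Q_X^*(\e)=\Delta_X(\e)$. Moreover, the density of $X+\e Z$ at the midpoint of an interval $J$ of length $\e$ is at least $(2\pi)^{-1/2}e^{-1/8}\e^{-1}\Pb(X\in J)$. Therefore
\begin{equation}\label{eq:smooth}
Q_X^*(\e)=\Delta_X(\e)\le\sqrt{2\pi}\,e^{1/8}\,\e\,M(X+\e Z).
\end{equation}

Apply \eqref{eq:smooth} to the conditional law of $S$, and average over $N$ for each fixed set $A$. This gives
\[
\max\{Q_S^*(\e),\Delta_S(\e)\}\le\sqrt{2\pi}\,e^{1/8}\,\e\,\E M_N(S+\e Z).
\]
The form $S+\e Z$ has a nonzero Gaussian coefficient, the same $\la_k$ and $a_k$ as $S$, and $s_j$ in place of $\sigma_j$. By \eqref{eq:A} and \eqref{eq:B}, $\e\,\E M_N(S+\e Z)\le5.25\,\Psi_S(\e)$. The upper bound follows, since $5.25\sqrt{2\pi}\,e^{1/8}<15$.

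\medskip\noindent\textbf{5. The Lower Bound.}
We bound each term of $\Psi_S$ by a multiple of $Q_S$. Let $V$ be uniform on $(0,\e)$ and independent of everything else.

\emph{First term.} The density of $S-V$ is at most $Q_S(\e)/\e$. Every random variable $X$ with a density satisfies $M(X)^2\Var(X)\ge1/12$; see \citet[Lemma 1]{BNU} and \citet{BC}. Since $\Var(S-V)\le s_1^2$,
\begin{equation}\label{eq:L1}
\e/s_1\le\sqrt{12}\,Q_S(\e).
\end{equation}

\emph{Second term.} We use Chebyshev's inequality, as \citet{BNU} do in the central case. Comparing a square with its inscribed disc gives $\Pb(|Z|\le u)^2\ge1-e^{-u^2/2}\ge u^2/(2+u^2)$. Hence
\[
\Pb\big(N_1=0,\ |\la_1|Z_{1,0}^2\le s_2,\ |S_2|\le2s_2\big)\ge w_1\Big(\frac{s_2}{2|\la_1|+s_2}\Big)^{1/2}\cdot\frac34.
\]
By \eqref{eq:events}, on this event $S$ lies in a fixed interval of length $5s_2$. As $s_2\ge\e$, that interval is covered by at most $6s_2/\e$ intervals of length $\e$. Therefore
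\begin{equation}\label{eq:L2}
\frac{\e\,w_1}{\sqrt{(|\la_1|+s_2)s_2}}\le8\sqrt2\,Q_S(\e).
\end{equation}

\emph{Third term.} Suppose $\la_1\la_2<0$, put $b=|\la_2|$, and let $p$ be the density of $Y$. For $k=1,2$ and $0<u\le b$, the density of $|\la_k|Z^2$ at $u$ is at least $(2\pi e|\la_k|u)^{-1/2}$. So for $0<|z|<b$,
\[
p(z)\ge\frac1{2\pi e\sqrt{|\la_1\la_2|}}\int_{|z|}^b\frac{\dd u}{\sqrt{u(u-|z|)}}\ge\frac{\log_+(b/|z|)}{2\pi e\sqrt{|\la_1\la_2|}}.
\]
The resulting bound is trivial for $|z|\ge b$. The function $u\mapsto\log_+(b/\sqrt u)$ is convex on $(0,\infty)$. By \eqref{eq:events} and Jensen's inequality, for every $x\in\R$,
\begin{equation}\label{eq:Llog}
\Pb(x<S\le x+\e)\ge w_1w_2\,\e\,\E p(x+V+v-S_3)\ge\frac{\kappa\e}{2\pi e}\log_+\frac{b}{\|x+V+v-S_3\|_{L^2}}.
\end{equation}
For $x=-v-\e/2$, the norm equals $(\sigma_3^2+\e^2/12)^{1/2}\le s_3$. Thus
\begin{equation}\label{eq:L3}
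\e\kappa\log_+(|\la_2|/s_3)\le2\pi e\,Q_S(\e),
\end{equation}
which also holds when $\kappa=0$. Adding \eqref{eq:L1}, \eqref{eq:L2} and \eqref{eq:L3} completes the proof, because $\sqrt{12}+8\sqrt2+2\pi e<32$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
Theorem~\ref{thm:main} determines the concentration function of every Gaussian quadratic form at every scale, up to absolute constants. We mention three questions that it does not settle.
\begin{enumerate}
\item \textbf{Constants.} We have not optimized the constants $1/32$ and $15$, nor computed those in Theorem~\ref{thm:local}.
\item \textbf{Berry--Esseen bounds.} We determine the cost of smoothing. A bound for $U_n$ also requires an estimate for smooth test functions, which is not addressed here.
\item \textbf{Higher degree.} The Poisson representation relies on diagonalization, which is not available for general polynomials of degree three or more.
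\end{enumerate}

\begin{thebibliography}{99}
\bibitem[Bobkov and Chistyakov(2015)]{BC}
Bobkov, S.~G. and Chistyakov, G.~P. (2015). On concentration functions of random variables. \emph{J. Theoret. Probab.} 28, 976--988.

\bibitem[Bobkov et~al.(2020)]{BNU}
Bobkov, S.~G., Naumov, A.~A. and Ulyanov, V.~V. (2020). Two-sided inequalities for the density function's maximum of weighted sum of chi-square variables. arXiv:2012.10747.

\bibitem[Carbery and Wright(2001)]{CW}
Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.

\bibitem[Chasapis et~al.(2022)]{CST}
Chasapis, G., Singh, S. and Tkocz, T. (2022). Entropies of sums of independent gamma random variables. arXiv:2201.08284.

\bibitem[Choudhary and Kuchibhotla(2026)]{CK}
Choudhary, A. and Kuchibhotla, A.~K. (2026). On the L\'evy concentration function of Gaussian quadratic forms with applications to second order U-statistics. arXiv:2606.25441, version of June 2026.

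\bibitem[Daniels(1954)]{Da}
Daniels, H.~E. (1954). Saddlepoint approximations in statistics. \emph{Ann. Math. Statist.} 25, 631--650.

\bibitem[G\"otze et~al.(2019)]{GNSU}
G\"otze, F., Naumov, A., Spokoiny, V. and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} 25, 2538--2563.

\bibitem[Herry et~al.(2023)]{HMP}
Herry, R., Malicet, D. and Poly, G. (2023). Regularity of laws via Dirichlet forms -- Application to quadratic forms in independent and identically distributed random variables. arXiv:2303.09488.

\bibitem[Johnson et~al.(1995)]{JKB}
Johnson, N.~L., Kotz, S. and Balakrishnan, N. (1995). \emph{Continuous Univariate Distributions}, Vol.~2, 2nd ed. Wiley.

\bibitem[Kosov(2021)]{Ko}
Kosov, E. (2021). Bounds for the total variation distance between second degree polynomials in normal random variables. arXiv:2105.04016.

\bibitem[Pisier(1986)]{Pi}
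Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

\bibitem[Wang(2026)]{Wa}
Wang, P. (2026). Two-sample Behrens--Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

\bibitem[Yamazato(1978)]{Ya}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Ann. Probab.} 6, 523--531.

\bibitem[Zhilova(2026)]{Zh}
Zhilova, M. (2026). Sharp Berry--Esseen inequalities over ellipsoids. arXiv:2612.00195.
\end{thebibliography}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}
\Large\bf Appendix
\end{center}

\section{Proof of Lemma~\ref{lem:central}}\label{app:central}
We expand the characteristic function in elementary symmetric sums of the $\alpha_k^2$. Such sums are also used, for the regularity of quadratic forms, by \citet{HMP}.

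\begin{proof}
Fix $t>0$ and $n\ge3$. Let $(x_i)$ be the family consisting of the numbers $4\alpha_k^2t^2$ and of $n$ copies of $2\gamma^2t^2/n$. For $j=1,2,3$,
\[
|\E e^{itT}|^{-4}=e^{2\gamma^2t^2}\prod_k(1+4\alpha_k^2t^2)\ge\prod_i(1+x_i)\ge\frac1{j!}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}x_{i_1}\cdots x_{i_j}.
\]
After any $l-1$ members of the family are deleted, the rest sum to at least $2\rho_l^2t^2(1-(l-1)/n)$. Sum over $i_j,\dots,i_1$ in turn and let $n\to\infty$. Since $2^j\ge j!$ for $j\le3$, we get
\[
|\E e^{itT}|\le\prod_{l=1}^j(\rho_lt)^{-1/2},\qquad j=1,2,3.
\]
Use $j=1$ on $(0,1/\rho_2)$, $j=2$ on $(1/\rho_2,1/\rho_3)$, and $j=3$ on $(1/\rho_3,\infty)$. Fourier inversion gives
\[
M(T)\le\frac1\pi\int_0^\infty|\E e^{itT}|\dd t\le\frac{4+\log(\rho_2/\rho_3)}{\pi\sqrt{\rho_1\rho_2}}.
\]
As $\rho_2^2=2\alpha_2^2+\rho_3^2$, we have $\log(\rho_2/\rho_3)\le\frac12\log3+\log_+(|\alpha_2|/\rho_3)$. Also $(4+\frac12\log3)/\pi<3/2$. This proves the lemma unless $\alpha_1\alpha_2>0$ and $|\alpha_2|>\rho_3$.

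In that case we keep only two terms, as in \citet{BNU}. The set of $(z_1,z_2)$ for which $\alpha_1z_1^2+\alpha_2z_2^2$ lies in an interval of length $\ell$ has area at most $\pi\ell/\sqrt{\alpha_1\alpha_2}$. The planar Gaussian density is at most $1/(2\pi)$, and adding an independent variable does not increase $M$. Since $\rho_1^2\le5\alpha_1^2$ and $\rho_2^2\le3\alpha_2^2$,
\[
M(T)\le\frac1{2\sqrt{\alpha_1\alpha_2}}\le\frac{15^{1/4}}{2\sqrt{\rho_1\rho_2}}\le\frac1{\sqrt{\rho_1\rho_2}}.\qedhere
\]
\end{proof}

\section{Proof that Theorem~\ref{thm:main} implies Corollaries~\ref{cor:density} and~\ref{cor:simple}}
\begin{proof}
By Lebesgue's differentiation theorem, $Q_S(\e)/\e\to M(S)$ as $\e\to0$. This gives Corollary~\ref{cor:density}.

For Corollary~\ref{cor:simple}, the first two terms in the bracket of \eqref{eq:Psi} are $\lesssim(s_1s_2)^{-1/2}$, by $s_1\ge s_2$ and \eqref{eq:ws}. The third vanishes unless $s_3<|\la_2|$. In that case \eqref{eq:ws} gives $w_2s_2\le4|\la_2|$, and then $w_1w_2s_1\le10|\la_1|$. Hence $\kappa^2\le40/(s_1s_2)$. The upper bound follows because $\log_+(|\la_2|/s_3)\le\log(s_2/s_3)$.

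If $|\mu_k|\le|\la_k|$ for $k=1,2$, then $w_1,w_2\ge e^{-1/8}$ and $\log(s_2/s_3)\le\log2+\log_+(|\la_2|/s_3)$. The reverse inequality now follows from $|\la_1|+s_2\le2s_1$ and $|\la_1\la_2|\le s_1s_2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:local}}
We first treat intervals that start at the mean.

\begin{lemma}\label{lem:mean}
For every form $S$, we have $\Pb(0<S\le t)\lesssim t\,\Gamma_S(t)$ for all $t>0$, and $\Pb(0<S\le t)\gtrsim t\,\Gamma_S(t)$ for $0<t\le\sigma_1$.
\end{lemma}

We use two published inequalities for functions of finitely many independent standard Gaussians. For locally Lipschitz $g$ \citep{Pi},
\begin{equation}\label{eq:pisier}
\E|g-\E g|\le\sqrt{\pi/2}\;\E|\nabla g|.
\end{equation}
For a nonzero polynomial $P$ of degree at most two and $u>0$ \citep[Theorem 8]{CW},
\begin{equation}\label{eq:cw}
\Pb(|P|\le u)\lesssim(u/\|P\|_{L^2})^{1/2}.
\end{equation}
The second inequality passes to $L^2$ limits, so it applies to a form plus a constant.

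\subsection{Lower Bound in Lemma~\ref{lem:mean}}
Inequality \eqref{eq:Llog}, with $x=0$ and $\e=t$, accounts for the logarithmic term of $\Gamma_S$. It remains to prove $\Pb(0<S\le t)\gtrsim t/\sigma_1$. By monotonicity we may assume $t\le\sigma_1/16$.

Suppose first that $S$ has finitely many terms, and put $g=\min\{1,S_+/t\}$, where $S_\pm=\max\{\pm S,0\}$. Then $\nabla g=t^{-1}\ind\{0<S<t\}\nabla S$ almost everywhere. Gaussian integration by parts and $0\le g\le1$ give
\[
t\,\E|\nabla g|^2=\E\langle\nabla g,\nabla S\rangle=\E\Big[g\cdot\Big(\mu_0Z_0+\sum_{k\ge1}\big[2\la_k(Z_k^2-1)+\mu_kZ_k\big]\Big)\Big]\le2\sigma_1.
\]
If $g'$ is an independent copy of $g$, then $\E|g-\E g|\ge\frac12\E|g-g'|\ge\Pb(S\le0)\Pb(S\ge t)$. By \eqref{eq:pisier} and Cauchy--Schwarz,
\begin{equation}\label{eq:cheeger}
\Pb(S\le0)^2\,\Pb(S\ge t)^2\le\frac{\pi\sigma_1}{t}\,\Pb(0<S<t).
\end{equation}
Forms have no atoms, so \eqref{eq:cheeger} extends to infinite sums by truncation.

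The fourth cumulant of $S$ is $48\sum_k(\la_k^4+\la_k^2\mu_k^2)\le12\sigma_1^4$. Thus $\E S^4\le15\sigma_1^4$, and H\"older's inequality gives $\E|S|\ge\sigma_1/4$. Since $\E S=0$,
\[
\sigma_1/8\le\E S_\pm\le\sigma_1/16+\sigma_1\,\Pb(\pm S>\sigma_1/16)^{1/2}.
\]
Both probabilities on the left of \eqref{eq:cheeger} are therefore at least $1/256$. This proves the lower bound.

\subsection{Upper Bound in Lemma~\ref{lem:mean}}
Put $b=|\la_2|$ and $D=\sigma_3+|v|$. We first note that
\begin{equation}\label{eq:absorb}
\sigma_3<|\la_1|\quad\Longrightarrow\quad\frac{w_1w_2}{\sqrt{|\la_1|(b+|v|)}}\lesssim\frac1{\sigma_1}.
\end{equation}
Indeed, the definition of $v$ gives $|\la_1|\le(b+|v|)(1+a_2^2)$, and the hypothesis gives $\sigma_1^2\le\la_1^2(5+4a_1^2+4a_2^2)$. The factor $w_1w_2$ absorbs these polynomials in $a_1$ and $a_2$.

If $\mu_0\ne0$, then $f_S$ is continuous. We will prove that in this case
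\begin{equation}\label{eq:f0}
f_S(0)\lesssim\frac1{\sigma_1}+\kappa\log_+\frac bD.
\end{equation}
This suffices. For an arbitrary form $S$, apply \eqref{eq:f0} to $S+tZ$ to get
\[
\frac{\Pb(0<S\le t)}t\lesssim f_{S+tZ}(0)\lesssim\frac1{\sigma_1}+\kappa\log_+\frac b{(\sigma_3^2+t^2)^{1/2}+|v|}.
\]
The last logarithm exceeds the one in $\Gamma_S(t)$ by at most $\log\sqrt2$. It vanishes unless $D<b$, and then $\kappa\lesssim1/\sigma_1$ by \eqref{eq:absorb}. So the right side is $\lesssim\Gamma_S(t)$.

If $\sigma_3\ge|\la_1|$, then \eqref{eq:f0} follows from \eqref{eq:gauss}. Assume therefore that $\sigma_3<|\la_1|$. Using \eqref{eq:poisson}, write $f_S=f_0+f_1+f_2$, where the three terms are the continuous densities of the law of $S$ restricted to the events
\[
\{N_1\ge1\},\qquad\{N_1=0,\ N_2\ge1\},\qquad\{N_1=N_2=0\}.
\]
By \eqref{eq:A}, $f_0(0)\lesssim1/\sigma_1$.

\medskip\noindent\textbf{Estimation of $f_1(0)$.}
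If $\sigma_2\ge|\la_1|$, then $f_1(0)\lesssim1/\sigma_1$ by \eqref{eq:C} and \eqref{eq:flat}. Suppose that $\sigma_2<|\la_1|$, and recall that $|\la_1|\le|y|$. Let $q$ be the density of the law of $S_2$ restricted to $\{N_2\ge1\}$. By \eqref{eq:A} applied to $S_2$, we have $q\lesssim1/\sigma_2$. By \eqref{eq:events},
\[
f_1(0)\le w_1|\la_1|^{-1/2}\int|y-z|^{-1/2}q(z)\dd z.
\]
Put $\ell=\sigma_2^2/|y|$. Cover the line by the sets where $|y-z|\le\ell$, where $\ell<|y-z|\le|y|/2$, and where $|y-z|>|y|/2$. Use the bound on $q$ for the first set and Chebyshev's inequality for the second. The integral is then
\[
\lesssim\frac{\sqrt\ell}{\sigma_2}+\frac{\sigma_2^2}{y^2\sqrt\ell}+\frac1{\sqrt{|y|}}\lesssim\frac1{\sqrt{|y|}}.
\]
Thus $f_1(0)\lesssim w_1/|\la_1|\lesssim1/\sigma_1$, by \eqref{eq:ws}.

\medskip\noindent\textbf{Estimation of $f_2(0)$.}
By \eqref{eq:events}, $f_2(0)=w_1w_2\,\E p(v-S_3)$, where $p$ is the density of $Y$. In polar coordinates, $Y$ is an exponential variable times an independent real factor. Hence $p(z)$ is nonincreasing in $|z|$ on each half-line, and $p(z)\le Q_Y(|z|)/|z|$. Theorem~\ref{thm:main}, applied to $Y-\E Y$, gives
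\begin{equation}\label{eq:p}
w_1w_2\,p(z)\lesssim\frac{w_1w_2}{\sqrt{|\la_1|(b+|z|)}}+\kappa\log_+\frac b{|z|}.
\end{equation}
Put $L=|v-S_3|$, so that $\|L\|_{L^2}\asymp D>0$. By \eqref{eq:cw},
\begin{equation}\label{eq:logmom}
\E\log_+\frac bL=\int_0^b\Pb(L\le u)\frac{\dd u}u\lesssim\Big(\frac b{b+D}\Big)^{1/2}+\log_+\frac bD.
\end{equation}
For the first term of \eqref{eq:p} we need a larger exponent than \eqref{eq:cw} provides. We claim that
\begin{equation}\label{eq:23}
\Pb(L\le u)\lesssim(u/D)^{2/3}\qquad\text{for }u>b.
\end{equation}
All the weights of $S_3$ have modulus at most $b$, so \eqref{eq:gauss} applied to $S_3$ gives $\Pb(L\le u)\lesssim u/\sigma_3$. Together with $\Pb(L\le u)\le1$, this proves \eqref{eq:23} when $|v|\le\sigma_3$. When $|v|>\sigma_3$, the claim is trivial for $u>|v|/2$. For $u\le|v|/2$, Chebyshev's inequality also gives $\Pb(L\le u)\le4\sigma_3^2/v^2$. Hence
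\[
\Pb(L\le u)\lesssim(u/\sigma_3)^{2/3}(\sigma_3^2/v^2)^{1/3}=(u/|v|)^{2/3},
\]
which proves the claim. Consequently,
\begin{equation}\label{eq:halfmom}
\E(b+L)^{-1/2}\le\frac12\int_b^\infty\Pb(L\le u)\,u^{-3/2}\dd u\lesssim\int_b^\infty\min\{1,u/D\}^{2/3}u^{-3/2}\dd u\lesssim(b+D)^{-1/2}.
\end{equation}
Combining \eqref{eq:p}, \eqref{eq:logmom} and \eqref{eq:halfmom} yields
\[
f_2(0)\lesssim\frac{w_1w_2}{\sqrt{|\la_1|(b+D)}}+\kappa\log_+\frac bD.
\]
By \eqref{eq:absorb}, the first term is $\lesssim1/\sigma_1$. This proves \eqref{eq:f0} and Lemma~\ref{lem:mean}.\qed

\subsection{Exponential Tilting}
\begin{proof}[Proof of Theorem~\ref{thm:local}]
For $\theta\in\Theta$, Gaussian integration gives
\[
K(\theta)=\frac{\mu_0^2\theta^2}2+\sum_{k\ge1}\Big[-\frac12\log d_k-\la_k\theta+\frac{\mu_k^2\theta^2}{2d_k}\Big],\qquad K''(\theta)=\mu_0^2+\sum_{k\ge1}\Big[\frac{2\la_k^2}{d_k^2}+\frac{\mu_k^2}{d_k^3}\Big].
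\]
The passage to infinite sums is justified by uniform integrability, since $\Theta$ is open. Thus $K'$ is continuous and strictly increasing, with $K'(0)=0$.

If $\sup\Theta<\infty$, then $K$ tends to infinity at that endpoint, so $K'$ is unbounded above. If $\sup\Theta=\infty$, choose $x'>x$ with $\Pb(S>x')>0$. Then $K(\theta)\ge\theta x'+\log\Pb(S>x')$ for $\theta>0$, so $K'$ eventually exceeds $x$. In both cases $K'(\theta)=x$ has a unique solution, and it is nonnegative.

Under the measure $e^{\theta S-K(\theta)}\dd\Pb$, the variable $S-x$ has cumulant generating function
\[
z\mapsto K(\theta+z)-K(\theta)-zx.
\]
This function and its derivative vanish at $0$. Since $1-2\la_k(\theta+z)=d_k(1-2z\la_k/d_k)$, its second derivative agrees near $0$ with that of $\log\E e^{z\widetilde S}$. So the tilted law of $S-x$ is the law of $\widetilde S$, whose variance is $K''(\theta)$. Therefore
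\[
\Pb(x<S\le x+\e)=e^{K(\theta)-\theta x}\,G,\qquad G:=\E\big[e^{-\theta\widetilde S};\,0<\widetilde S\le\e\big].
\]

By Lemma~\ref{lem:mean}, $G\ge e^{-1}\Pb(0<\widetilde S\le\delta)\gtrsim\delta\,\Gamma_{\widetilde S}(\delta)$. For the upper bound there are three cases. If $\delta=\e$, Lemma~\ref{lem:mean} applies directly. If $\delta=\sqrt{K''(\theta)}$, then $G\le1\le\delta\,\Gamma_{\widetilde S}(\delta)$. If $\delta=1/\theta$, then, since $\Gamma_{\widetilde S}$ is nonincreasing,
\[
G\le\sum_{j\ge1}e^{1-j}\,\Pb(0<\widetilde S\le j\delta)\lesssim\sum_{j\ge1}je^{1-j}\,\delta\,\Gamma_{\widetilde S}(\delta)\lesssim\delta\,\Gamma_{\widetilde S}(\delta).\qedhere
\]
\end{proof}

\end{document}
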